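# The Minimax Regret of Multi-Task Bandits with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-task bandit, the learner picks one of $m$ arms in each of $k$ tasks and sees a single noisy total reward. Tajdini, Scarlett and Jamieson use this linear bandit, of dimension $d=km$, to prove their finite-arm lower bound for noise with a bounded $(1+\epsilon)$-moment. We ask how hard it actually is. With $q=\frac{1+\epsilon}{\epsilon}$, their results place the coefficient of $T^{\frac1{1+\epsilon}}$ in its minimax regret between $(dk)^{1/q}$ and $\sqrt d\,k^{1/q}$. We determine the minimax regret for all $k,m,T,\epsilon$, up to logarithmic factors when $\epsilon>1/2$, and up to a further arbitrarily small power of $d$ otherwise. There are two phase transitions. For $\epsilon\ge1/2$, the coefficient is $(dk)^{1/q}$. For $\epsilon<1/2$ and $k\le m$, it is $d^{1/q}k^{1-2/q}$. For $k\ge m$, it is $d^{1-2/q}k^{4/q-1}$ when $1/3\le\epsilon<1/2$, and $\sqrt d$ when $\epsilon<1/3$. Our algorithm truncates rewards aggressively, and removes the effect of the resulting bias by fixing the arms of a few tasks.

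## 1 Introduction

Many decisions consist of several choices whose effects are observed only in total. A web page has $k$ slots with $m$ candidates each and produces one revenue figure. A route has $k$ stages with $m$ links each and produces one delay. When the effects add, this is the multi-task bandit. Its minimax regret under light-tailed noise is $\widetilde\Theta(k\sqrt{mT})$, but revenues and delays may have infinite variance.

Tajdini, Scarlett and Jamieson [TSJ25] showed that, under heavy tails, regret bounds depend on the geometry of the action set. The multi-task set serves as the hard instance for their finite-arm lower bound, and its convex hull at $m=2$ serves for their infinite-arm lower bound. Its own complexity was left undetermined. We find that their lower bound is the true rate for $\epsilon\ge1/2$, although attaining it requires a different kind of algorithm. For heavier tails, two other obstacles take over.

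### 1.1 Problem Statement

Fix $k\ge1$, $m\ge2$ and $\epsilon\in(0,1]$, and write
$$d=km,\qquad p=1+\epsilon,\qquad q=\frac{1+\epsilon}{\epsilon}\ge2 .$$
An action is a tuple $x\in[m]^k$, identified with its indicator vector in $\{0,1\}^d$. An instance gives each action a reward distribution with mean $\mu(x)=\sum_i\theta_i(x_i)$, where
$$|\mu(x)|\le1,\qquad \|\theta\|_2\le1,\qquad \mathbb E\big[|y-\mu(x)|^p\,\big|\,x\big]\le1 .$$
Each pull of $x$ returns an independent draw from its distribution. As in the lower-bound instances of [TSJ25], the noise law may depend arbitrarily on the action but does not change over time.

Let $\mathrm{gap}(x)=\max_{x'}\mu(x')-\mu(x)$. The minimax regret $R_T^*$ is the infimum over policies of the supremum over instances of $\mathbb E\sum_{t\le T}\mathrm{gap}(x_t)$. Constants $c,C>0$ may change between occurrences. They depend only on $\epsilon$, and on the exponent $\gamma$ where it appears.

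### 1.2 Contributions

Define
$$\Gamma=k^2m\cdot\min\{k,m\}^{(q-3)_+}\cdot\max\{1,k/m\}^{(q-4)_+/2}.$$
We show that $R_T^*$ is of order $\min\{T,\Gamma^{1/q}T^{1/p}\}$, to the precision stated in the abstract. Table 1 lists the cases.

- **Lower bounds.** We give two constructions that improve on [TSJ25] when $\epsilon<1/2$ (Theorem 1).
- **A new estimator.** Accurate estimates for a small random fraction of the arms can be used to control the truncation bias on the remaining arms (Lemma 1 and Theorem 2).
- **Matching upper bounds.** The resulting regret (Theorem 3) is below the finite-arm bound of [TSJ25] by a power of $d$ for every $\epsilon<1$. Fixed designs cannot attain the corresponding sample complexity (Corollary 1).

**Table 1.** The coefficient of $T^{1/p}$, ignoring logarithms. For $\epsilon\le1/2$, our upper bounds have an extra factor $d^\gamma$, for any fixed $\gamma>0$.

| Source | Range | Lower bound | Upper bound |
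|---|---|---|---|
| [TSJ25] | all $\epsilon$ | $(dk)^{1/q}$ | $\sqrt d\,k^{1/q}$ |
| This paper | $\epsilon\ge1/2$ | $(dk)^{1/q}$ | $(dk)^{1/q}$ |
| This paper | $\epsilon\le1/2$, $k\le m$ | $d^{1/q}k^{1-2/q}$ | $d^{1/q}k^{1-2/q}$ |
| This paper | $1/3\le\epsilon\le1/2$, $k\ge m$ | $d^{1-2/q}k^{4/q-1}$ | $d^{1-2/q}k^{4/q-1}$ |
| This paper | $\epsilon\le1/3$, $k\ge m$ | $\sqrt d$ | $\sqrt d$ |

### 1.3 Related Work

Bubeck, Cesa-Bianchi and Lugosi [BCL13] settled the case $k=1$. Heavy-tailed linear bandits were studied in [MY16, SYKL18, XWWZ20] and then in [TSJ25], which is the closest work to ours. Its geometry-dependent bound uses a fixed design within each phase and is not evaluated there for $k>1$. Zhao, Ito and Li [ZIL25] obtain the same finite-arm rate against adversaries, and [WTW26] still lists the bounds of [TSJ25] as the classical benchmarks. Random-design regression without a variance is treated in [TLSJ26].

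Multi-task bandits appear in [CL12]. For Gaussian noise, Maiti, Xu and Jamieson [MXJ26] show that adaptivity saves only logarithmic factors in finding a near-optimal action. Truncated rewards have approximately additive means, which relates our problem to approximate modularity [CDDK15] and misspecified linear bandits [LSW20]. In those settings, the approximation error is amplified by about $\sqrt d$. We avoid this because the truncation level is ours to choose.

We borrow several tools. Steering a bounded potential with an online learner follows [CMO23], and our learner is the Prod algorithm of [CMS07]. We also use sample compression [LW86], halving as in [EMM02], Lepski's method [Lep90], stochastic gradient steps with a random output iterate [GL13], and medians over an expander [BIR08].

## 2 Lower Bounds

**Theorem 1.** *For all $k,m,T$, we have $R_T^*\ge c\min\{T,\Gamma^{1/q}T^{1/p}\}/\sqrt{\log(2T)}$. The logarithm can be dropped unless $3<q<4$ and $m<k$.*

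Draw $a^*$ uniformly from $[m]^k$, and let $Z(x)=|\{i:x_i=a_i^*\}|$. For $\Delta\le1/8$, set $\delta=\Delta/k$ and $\mu(x)=\delta Z(x)$. The constraints on $\mu$ and $\theta$ hold, and $\mathrm{gap}(x)=\delta(k-Z(x))$.

Each argument below shows that the expected regret is at least $c\Delta T$ whenever $T\Delta^q\le c\Gamma'$, for some $\Gamma'$. Taking the largest permitted $\Delta$ gives $R_T^*\ge c\min\{T,\Gamma'^{1/q}T^{1/p}\}$. To check moments, we use that $\mathbb E|X|^p\le2^{-p}$ implies $\mathbb E|X-\mathbb EX|^p\le1$.

### 2.1 Waiting for the First Outlier

Let $D=\delta(Z(x)-k/m)$. The reward is $\delta k/m+X$, where $X=\frac12\,\mathrm{sign}(D)|2D|^{1-q}$ with probability $|2D|^q$, and $X=0$ otherwise. Then $\mathbb EX=D$ and $\mathbb E|X|^p\le2^{-p}$.

Run the policy on the constant feedback $\delta k/m$. The resulting actions are independent of $a^*$, so each has $Z\sim\mathrm{Bin}(k,1/m)$. The true run can be coupled to agree with this one until some $X$ is nonzero. By Rosenthal's inequality, the runs differ with probability at most
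$$T\,\mathbb E|2D|^q\le CT\delta^q\big((k/m)^{q/2}+k/m\big).$$
If this is at most $1/4$, then $\mathbb EZ(x_t)\le k/m+k/4\le3k/4$ for every $t$. We may therefore take $\Gamma'=\min\{d^{q/2},k^{q-1}m\}$. This equals $\Gamma$ when $q\ge4$, and also when $q\ge3$ and $m\ge k$.

### 2.2 Escaping the Typical Actions

For $j\in[1,k]$, set $\tau=(8j\delta)^{1-q}$ and $\rho=\delta/\tau$. Consider the auxiliary model
$$y=\tau\cdot\mathrm{Ber}\big(\rho(j+Z(x))\big)-\delta j .$$
Its mean is $\delta Z(x)$, and the Bernoulli parameter is at most $1/2$. When $Z(x)\le j$, the first term has $p$-th moment at most $2j\delta\tau^{p-1}=1/4$. We obtain a valid instance by using this law when $Z(x)\le j$, and the deterministic reward $\delta Z(x)$ otherwise. Runs in the two models can be coupled to agree on the event that $M:=\max_{t\le T}Z(x_t)\le j$. We compute in the auxiliary model.

By the inequality $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le\frac{(a-b)^2}{b(1-b)}$, changing $Z$ by one gives a divergence, in either direction, of at most
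$$\kappa:=2\rho/j=C\delta^qj^{q-2}.$$
Let $P_{a^*}$ be the law of the history $\mathcal H$. Let $Q_i$ be its law when task $i$ is omitted from the count $Z$, so that $Q_i$ does not depend on $a_i^*$.

**The case $q\le3$.** This is the argument of [TSJ25]. By the chain rule, the average of $\mathrm{KL}(Q_i\|P_{a^*})$ over $a_i^*$ is at most $\kappa T/m$. By Pinsker's inequality, any action $\hat x$ computed from the history satisfies
$$\mathbb EZ(\hat x)\le k\Big(\frac1m+\sqrt{\frac{\kappa T}{2m}}\Big),\quad\text{which is at most }\frac{3k}4\text{ if }\kappa T\le \frac m8.\tag{1}$$
For $j=k$ the two models coincide, and (1) gives $\Gamma'=k^2m$. This holds for every $q$.

**The case $3<q<4$ and $m<k$.** Let $j=16(k/m+\log T)\le C(k/m)\log(2T)$. If $j>k/2$, then $m\le C\log(2T)$, and $\Gamma'=k^2m$ already proves the theorem.

Otherwise, since the coordinates of $a^*$ are independent,
$$I(a^*;\mathcal H)\le\sum_iI(a_i^*;\mathcal H\mid a^*_{-i})\le\sum_i\mathbb E\,\mathrm{KL}(P_{a^*}\|Q_i)\le\kappa\sum_t\mathbb EZ(x_t)\le\kappa T\,\mathbb EM .$$
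If the actions were independent of $a^*$, we would have
$$\mathbb E\exp(M)\le T\exp(2k/m).\tag{2}$$
The Donsker–Varadhan inequality therefore gives $\mathbb EM\le\kappa T\,\mathbb EM+\log T+2k/m$. When $\kappa T\le1/2$, this implies $\mathbb EM\le j/4$. With probability at least $3/4$, the two runs then agree and every action has gap at least $\Delta/2$. Hence we may take
$$\Gamma'=k^qj^{2-q}\ge c\,k^2m^{q-2}/\log^{q-2}(2T).$$
Since $(q-2)/q\le1/2$, Theorem 1 follows. ∎

## 3 Proposed Algorithm and Upper Bounds

Our estimator is recursive, so we work with a class of problems that is closed under the operations it uses.

An *$\ell$-problem* has at most $k$ tasks, each with a base arm $0$ and at most $\ell$ other arms. Every action has a fixed reward law with $\mathbb E|y|^p\le4$ and mean $\mu(0)+\sum_i\theta_i(x_i)\in[-1,1]$, where now $\theta_i(0)=0$. Thus $|\theta_i(a)|\le2$. An instance becomes an $m$-problem once we choose a base action. We may delete arms, negate rewards, or add an arm that is played by drawing an existing arm at random.

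For an estimate $\hat\theta$, let $e_i=\max_a|\hat\theta_i(a)-\theta_i(a)|$. Let $N(\ell,z,W)$ be the least number of pulls with which some procedure guarantees, on every $\ell$-problem,
$$\mathbb E\sum_i(e_i-z)_+\le W .$$

*Truncation at level $s$* replaces $y$ by $Y=y\,\mathbb I\{|y|\le(s/4)^{1-q}\}$. With $\sigma_s^2=4(s/4)^{2-q}$, the moment bound gives
$$\mathbb E[Y\mid x]=\mu(x)+B_s(x),\qquad|B_s|\le s,\qquad\mathbb E[Y^2\mid x]\le\sigma_s^2,\qquad|Y|\le\sigma_s^2/s.\tag{3}$$

The bias $B_s$ is a fixed bounded function. If it inflates the apparent value of an arm by $z$, then committing that task to that arm raises the mean of $B_s$ by $z$. We call this *pinning* the task. Such an increase can occur at most $2s/z$ times in succession. So we learn a random sample of the arms accurately, and pin those that look inflated. Since there are few pins, the absence of inflation on the sample carries over to the other arms.

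In the lemmas, $z,W\le2$, and $L\ge2$ is any number with $k,\ell,A,1/z,1/W\le\exp(L)$. We call an event *negligible* if its probability is at most $\exp(-5L)$. Our concentration bounds use Freedman's inequality: a martingale with increments bounded by $b$ and total conditional variance at most $V$ ever exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2V+2bt/3))$.

---

**Algorithm 1: Pinning**

**Input:** an $\ell$-problem, nonempty sets $U_i$ of non-base arms, $z\le s\le1$, and an integer $A\ge2$. Tasks with no set $U_i$ stay at their base arms.

Set $n=k+\lceil C_0L\ell\sigma_s^2/z^2\rceil$ and $\eta=6L/(nz)$, where $C_0$ is a large constant.

1. Split each $U_i$ into $A$ possibly empty parts of size at most $\lceil\ell/A\rceil$. Independently for each $i$, let $V_i$ be a uniformly random part. Let $\pi_i$ be the arm that plays a uniformly random element of $U_i$.
2. Using $N(\lceil\ell/A\rceil+1,z,s)$ pulls, obtain estimates $\tilde\theta_i\in[-2,2]$ on $V_i\cup\{\pi_i\}$ whose errors satisfy $\mathbb E\sum_i(\tilde e_i-z)_+\le s$.
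3. Declare all tasks free, and set $w_i(a)=1/(k\ell)$ for $a\in V_i$. For $t=1,\dots,n$:
   - For free $i$ and $a\in V_i$, let $v_{t,i}(a)=w_i(a)/\Phi_i$, where $\Phi_i=1+\sum_{b\in V_i}w_i(b)$.
   - Play $x_t$, with pinned tasks at their pinned arms and each free task independently uniform on $U_i$. Truncate the reward at level $s$ to get $Y_t$.
   - For free $i$ and $a\in U_i$, let $f_{t,i}(a)=Y_t\big(|U_i|\,\mathbb I\{x_{t,i}=a\}-1\big)$.
   - For free $i$ and $a\in V_i$, let $r_{t,i}(a)=f_{t,i}(a)-\tilde\theta_i(a)+\tilde\theta_i(\pi_i)-3z$, and multiply $w_i(a)$ by $1+\eta r_{t,i}(a)$.
   - Pin at most one free task, pinning $i$ to $a\in V_i$ with probability $v_{t,i}(a)/n$.
4. For each task still free, output $\underline\theta_i(a)=\tilde\theta_i(\pi_i)+\frac1n\sum_tf_{t,i}(a)-12z$ for $a\in U_i$. For pinned tasks, output zero.

---

**Lemma 1.** *In expectation, all but $CALs/z$ tasks satisfy*
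$$\underline\theta_i(a)\le\theta_i(a)\ \text{ for all }a\in U_i,\qquad\frac1{|U_i|}\sum_{a\in U_i}\big(\theta_i(a)-\underline\theta_i(a)\big)\le14z.\tag{4}$$

*Proof.* Let $\mathbb E_t$ denote expectation given everything before round $t$. Set $G_t=\mathbb E_tB_s(x_t)$, and define $G_{n+1}$ in the same way from the final pins. For free $i$, set
$$g_{t,i}(a)=\mathbb E_t[B_s(x_t)\mid x_{t,i}=a]-G_t .$$
Then
$$\mathbb E_tf_{t,i}(a)=\theta_i(a)-\theta_i(\pi_i)+g_{t,i}(a),\qquad\big|\mathbb E_tr_{t,i}(a)-g_{t,i}(a)+3z\big|\le2\tilde e_i.\tag{5}$$

By (3), both $f$ and $r$ are bounded by $C\ell\sigma_s^2/z$ and have conditional second moments at most $C\ell\sigma_s^2$. For large $C_0$, we therefore always have $|\eta r|\le1/2$. Moreover, outside a negligible event, for all relevant $i$ and $a$,
$$\Big|\sum_t\big(f_{t,i}(a)-\mathbb E_tf_{t,i}(a)\big)\Big|\le nz,\qquad\sum_t\eta^2r_{t,i}(a)^2\le L.\tag{6}$$
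Here and below, sums for task $i$ run over the rounds in which it is free.

*Step 1: there are few pins.* Let $J$ be the number of pins. Pinning $i$ to $a$ changes $G_t$ by exactly $g_{t,i}(a)$. By (5), $g_{t,i}(a)\ge\mathbb E_tr_{t,i}(a)+z-2(\tilde e_i-z)_+$. Since $\sum_{t,a}v_{t,i}(a)\le n$ for each $i$,
$$2s\ge\mathbb E[G_{n+1}-G_1]=\frac1n\mathbb E\sum_{t,i,a}v_{t,i}(a)g_{t,i}(a)\ge\frac1n\mathbb E\sum_{t,i,a}v_{t,i}(a)r_{t,i}(a)+z\,\mathbb EJ-2s .$$
Initially $\Phi_i\le1+1/k$, and round $t$ multiplies $\Phi_i$ by $1+\eta\sum_av_{t,i}(a)r_{t,i}(a)$. Hence
$$\eta\sum_{t,a}v_{t,i}(a)r_{t,i}(a)\ge\log\Phi_i^{\rm end}-1/k .$$
Combining the last two displays gives
$$z\,\mathbb EJ+\frac z{6L}\,\mathbb E\sum_i\log\Phi_i^{\rm end}\le5s.\tag{7}$$
All terms on the left are nonnegative.

*Step 2: few sampled arms are inflated.* For a task that is never pinned, let $\bar g_i(a)=\frac1n\sum_tg_{t,i}(a)$. Call such a task *bad* if $\bar g_i(a)>9z$ for some $a\in U_i$, and *caught* if this holds for some $a\in V_i$.

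Suppose that $i$ is caught through $a$, that $\tilde e_i\le2z$, and that (6) holds. Then (5) gives $\sum_tr_{t,i}(a)\ge nz$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\log\Phi_i^{\rm end}\ge-\log(k\ell)+6L-L\ge3L .$$
By (7), the expected number of such tasks is at most $10s/z$. The expected number of tasks with $\tilde e_i>2z$ is at most $s/z$. So the expected number of caught tasks is at most $12s/z$.

*Step 3: few tasks are bad.* Let $\omega$ be the list of pins $(t,i,a)$. For a fixed instance and fixed sets $U_i$, this list determines every $g_{t,i}(a)$. It therefore determines the number $b(\omega)$ of bad tasks. Together with $V=(V_i)$, it also determines the number $h(\omega,V)$ of caught tasks.

For any *fixed* list $\omega$, the bad tasks are caught independently, each with probability at least $1/A$. Thus
$$\mathbb E_V\exp\big(b(\omega)/(2A)-h(\omega,V)\big)\le1 .$$
Sum this over all lists with weights $(2nk\ell)^{-|\omega|}$, which total at most $2$. Keeping only the term of the realized list and applying Jensen's inequality gives
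$$\mathbb Eb\le2A\big(\mathbb Eh+\log(2nk\ell)\,\mathbb EJ+\log2\big)\le CALs/z .$$

Finally, suppose that (6) holds, and take a task that is neither pinned nor bad and has $\tilde e_i\le2z$. By (5),
$$\underline\theta_i(a)\le\theta_i(a)+2z+9z+z-12z=\theta_i(a).$$
Also $\sum_{a\in U_i}f_{t,i}(a)=0$, so the average of $\underline\theta_i$ over $U_i$ equals $\tilde\theta_i(\pi_i)-12z\ge\theta_i(\pi_i)-14z$. This proves (4). ∎

Applying Lemma 1 to $y$ and to $-y$ gives confidence intervals, half of which must be short. Repeating on the remaining arms yields part (a) of the next lemma. Parts (b) and (c) terminate the recursion. The full proof is in Appendix A.1.

**Lemma 2.** *There is $\Lambda=L^C$ such that, for every integer $A\ge2$:*

(a) $N(\ell,z,W)\le\Lambda\Big[N\big(\lceil\ell/A\rceil+1,\frac z\Lambda,\frac W{A\Lambda}\big)+k+\ell z^{-2}(W/A)^{2-q}\Big]$;

(b) $N(\ell,z,W)\le\Lambda\,\ell z^{-q}$;

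(c) $N(\ell,z,W)\le\Lambda\,\ell^q\big[z^{-2}W^{2-q}+(zW)^{-q/2}\big]$.

Each use of (a) divides the number of arms by about $A$ and multiplies the variance by about $A^{q-2}$. These effects balance at $q=3$, which is $\epsilon=1/2$. The two terms of (c) exchange order at $q=4$, which is $\epsilon=1/3$.

**Theorem 2.** *Let $\gamma=0$ if $\epsilon>1/2$, and let $\gamma>0$ be arbitrary otherwise. For $\Delta\le1$, there is a procedure that achieves $\mathbb E\sum_ie_i\le2\Delta$ on every $m$-problem using at most $Cd^\gamma\log^C(2d/\Delta)\,\Gamma\Delta^{-q}$ pulls.*

*Proof.* It suffices to bound $N(m,\Delta/k,\Delta)$. Choose $H$ with $A^H\le\min\{k,m\}<A^{H+1}$, and apply (a) $H$ times. At depth $h\le H$, the parameters satisfy
$$\ell_h\le mA^{-h}+4\le5mA^{-h},\qquad z_h=\frac\Delta{k\Lambda^h},\qquad W_h=\frac\Delta{(A\Lambda)^h}.$$
Define
$$D_h=\Lambda^h\,mA^{-h}\,z_h^{-2}W_h^{2-q}=k^2m\Delta^{-q}\big(\Lambda^{q+1}A^{q-3}\big)^h .$$
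The additive terms at depth $h$ contribute at most $6\Lambda A^{q-2}D_h$.

At the final depth, $W_H/z_H=k/A^H\ge1$.

- If $k\le m$, this ratio is below $A$, and (b) contributes at most $5\Lambda A^{q-2}D_H$.
- If $m<k$, then $\ell_H\le5A$ and the ratio is at most $Ak/m$. In this case (c) contributes at most $\Lambda(5A)^qD_H\big[1+(W_H/z_H)^{(q-4)/2}\big]$.

In both cases,
$$N(m,\Delta/k,\Delta)\le C\Lambda A^{2q}\,k^2m\,\max\{1,k/m\}^{(q-4)_+/2}\,\Delta^{-q}\sum_{h=0}^H\big(\Lambda^{q+1}A^{q-3}\big)^h .$$

If $q<3$, take $A=\lceil\Lambda^{(q+1)/(3-q)}\rceil$, so that each summand is at most $1$. If $q\ge3$, take $A=\lceil d^{\gamma/(2q)}\rceil$. Then $H\le2q/\gamma$, and the sum is at most $L^C\min\{k,m\}^{q-3}$.

We have $\Lambda^H\le d$ in the first case and $\Lambda^H\le L^C$ in the second. So a large constant multiple of $\log(2d/\Delta)$ is an admissible value of $L$ at every depth. ∎

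**Theorem 3.** *With $\gamma$ as in Theorem 2,*
$$R_T^*\le Cd^\gamma\log^C(2dT)\,\min\{T,\Gamma^{1/q}T^{1/p}\}.$$

*Proof sketch.* We use phased elimination. In the phase with accuracy $\Delta$, arms with estimated gap about $\Delta/n$ may be explored in only $O(n)$ tasks at once. We merge the tasks into $O(n)$ groups and apply Theorem 2 to the groups. This does not increase the cost beyond logarithmic factors, because $\Gamma$ is nondecreasing in $k$ when $d$ is fixed. The full proof is in Appendix A.2.

### 3.1 Special Cases

**Balanced products.** When $k=m$, the regret is of order $d^{\max\{\frac{3\epsilon}{2(1+\epsilon)},\frac12\}}T^{1/p}$ for large $T$. The exponent of $d$ stops decreasing once $\epsilon$ falls to $1/2$. As a by-product, the general rate $d^{\frac{2\epsilon}{1+\epsilon}}T^{1/p}$ conjectured in [TSJ25] cannot hold for $\epsilon<1/3$.

**Fixed designs.** The near-optimality of non-adaptive sampling under Gaussian noise [MXJ26] fails for every $\epsilon<1$.

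**Corollary 1.** *Let $k=m$ and $\Delta\le1/100$. An action with expected gap at most $\Delta$ can be found with $\widetilde O(d^\gamma k^{\max\{3,q\}}\Delta^{-q})$ adaptive pulls. Any method that chooses its pulls in advance needs $\widetilde\Omega(k^{q+1}\Delta^{-q})$ pulls.*

*Proof.* The action maximizing $\hat\theta$ has gap at most $2\sum_ie_i$, so Theorem 2 gives the first claim.

For the second, use Section 2.2 with $9\Delta$ in place of $\Delta$ and $j=\min\{k,2+\log(8T)\}$. The pulls are independent of $a^*$, so (2) gives $\mathbb P(M>j)\le1/8$. If $\kappa T\le m/8$, then by (1) the expected gap on the valid instance is at least $9\Delta(1/4-1/8)>\Delta$. Hence $Tj^{q-2}\ge ck^{q+1}\Delta^{-q}$. ∎

## 4 Conclusion

We determined the exponents of $k$, $m$ and $T$ in the minimax regret of heavy-tailed multi-task bandits, and found transitions at $\epsilon=1/2$ and $\epsilon=1/3$. We have not shown that the factor $d^\gamma$ can be replaced by logarithms when $\epsilon\le1/2$. The upper bound uses that each action has a fixed reward law, and makes no claim about history-dependent noise. It would be interesting to extend pinning to matchings and matroid bases, where fixing one choice restricts the others.

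## Appendix A: Upper Bound Proofs

### A.1 Proof of Lemma 2 (Recursion and Base Cases)

Define $N^\circ(\ell,z,W)$ like $N$, but with the guarantee $\mathbb E|\{i:e_i>z\}|\le W/z$. We first show that
$$N(\ell,z,W)\le CL\sup_{z/2\le z'\le2}N^\circ\big(\ell,z',W/(CL)\big).\tag{8}$$

Let $z_j=2^{j-1}z$, and let $j_0\le CL$ be the first index with $z_{j_0}\ge2$. For $0\le j<j_0$, compute $\hat\theta^j$ with the $N^\circ$ guarantee for $(z_j,W/(4j_0))$. Set $\hat\theta^{j_0}=0$. For each arm, find the least $j$ such that the intervals $[\hat\theta^{j'}\pm z_{j'}]$, $j'\ge j$, have a common point, and output such a point.

If all intervals from index $j$ onward contain the true value, the error is at most $2z_j$. Hence, writing $e_i^j$ for the errors of $\hat\theta^j$,
$$(e_i-z)_+\le\sum_{j<j_0}4z_j\,\mathbb I\{e_i^j>z_j\}.$$
Taking expectations proves (8). It remains to bound $N^\circ$.

**Part (b).** Play each task uniformly over its $n_i\le\ell+1$ arms, and truncate at $s=z/4$. The variable $Yn_i(\mathbb I\{x_i=a\}-\mathbb I\{x_i=0\})$ has mean within $z/2$ of $\theta_i(a)$. Its second moment is at most $2n_i\sigma_s^2$, and its magnitude is at most $n_i\sigma_s^2/s$. After $CL\ell z^{-q}$ pulls, all sample means are within $z/2$ of their expectations outside a negligible event. Thus $N^\circ\le CL\ell z^{-q}$, and (8) gives (b).

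**Part (a).** Let $z\le s\le1$, and start with $U_i$ equal to the set of all non-base arms. Run Algorithm 1 on $y$ and on $-y$, obtaining lower and upper estimates for each arm in $U_i$.

If task $i$ satisfies (4) in both runs, these intervals contain the true values and have average width at most $28z$. The $\lceil|U_i|/2\rceil$ narrowest then have width at most $56z$. In every task, output the midpoints of that many narrowest intervals, remove those arms from $U_i$, and repeat.

All arms are removed within $CL$ repetitions. Lemma 1 applies conditionally to each run, so
$$N^\circ(\ell,28z,CAL^2s)\le CL\big[N(\lceil\ell/A\rceil+1,z,s)+k+L\ell z^{-2}s^{2-q}\big].$$
When $z>s$, the same inequality follows from the proof of (b). Now (8) and the monotonicity of $N$ give (a).

**Part (c).** Treating one non-base arm per task at a time gives $N^\circ(\ell,z,W)\le\ell N^\circ(1,z,W/\ell)$. By (8) and a rescaling of $W$, it suffices to show that
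$$N^\circ(1,z,CLW)\le L^C\big[z^{-2}W^{2-q}+(zW)^{-q/2}\big].\tag{9}$$
For $W\le z$, this follows from the proof of (b). Assume $W>z$, and let $r=\sqrt{zW}$ and $s_j=2^jr$. Let $j_0\le CL$ be the first index with $s_{j_0}\ge W$.

Identify actions with $\{0,1\}^k$, and write $x\sim u$ for independent Bernoulli coordinates with means $u_i$. The function $G_j(u)=\mathbb E_{x\sim u}B_{s_j}(x)$ is multilinear and is bounded by $s_j$ on $[0,1]^k$. For $u\in[1/4,3/4]^k$, the scores
$$\phi_i=\frac{x_i-u_i}{u_i(1-u_i)}$$
are independent, centered and bounded by $4$. With truncation at $s_j$, they satisfy $\mathbb E[Y\phi]=\theta+\nabla G_j(u)$.

Write $\|\cdot\|_S$ for the Euclidean norm on the coordinates in $S$. We construct points $u^j\in[1/4,3/4]^k$ and decreasing sets $S^j\subseteq[k]$ such that
$$\mathbb E\|\nabla G_j(u^j)\|_{S^j}^2\le(4+6j)r^2.\tag{10}$$
For $j=0$, take $u^0=(\frac12,\dots,\frac12)$ and $S^0=[k]$. Then (10) is Bessel's inequality.

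*Stage $j$.* Condition on the earlier stages, and put
$$b=\nabla G_{j-1}(u^{j-1}),\quad\sigma=\sigma_{s_{j-1}},\quad\beta=s_j/r^2,\quad n=\lceil C_0L\beta^2\sigma^2\rceil,\quad\eta=\beta/n .$$
Start from $u_1=u^0$ and $S_1=S^{j-1}$. In each round $t\le n$, toss a fair coin.

- On heads, play $x\sim u_t$, truncate at $s_j$, and set $\xi=2Y\phi$.
- On tails, play $x\sim u^{j-1}$, truncate at $s_{j-1}$, and set $\xi=-2Y\phi$.

In each case, $\phi$ is the score of the distribution played, set to zero outside $S_t$. Let $u_{t+1}=u_t+\eta\xi$. Obtain $S_{t+1}$ by removing the coordinates with $|u_{t+1,i}-\frac12|>\frac18$.

By (3), $\eta|Y|\le1/(C_0L)$, so the iterates stay in $[1/4,3/4]^k$. We also have $n\eta^2\sigma^2\le1/(C_0L)$. With $g_t=\nabla G_j(u_t)$, the conditional mean of $\xi$ on $S_t$ is $g_t-b$, because $\theta$ cancels.

*The gradient is small.* Fix the past and the coin, and expand
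$$G_j(u_t+\alpha\phi)=\sum_h\alpha^hP_h(\phi),$$
where $P_h$ is multilinear and homogeneous of degree $h$. The variables $P_h(\phi)$ are orthogonal. At $\alpha=1/16$ the argument of $G_j$ lies in $[0,1]^k$, so $\|P_h(\phi)\|_{L^2}\le16^hs_j$.

Our step has $\alpha=\pm2\eta Y$, so $|\alpha|\le1/32$ and $\mathbb E[\alpha^2\mid x]\le4\eta^2\sigma^2$. The terms with $h\ge2$ therefore have total expected magnitude at most $C\eta^2\sigma^2s_j$. Over the stage they contribute at most $s_j$. Since $G_j$ changes by at most $2s_j$,
$$\eta\,\mathbb E\sum_t\langle g_t,g_t-b\rangle_{S_t}\le3s_j .$$
The identity $2\langle g,g-b\rangle=\|g\|^2+\|g-b\|^2-\|b\|^2$ turns this into
$$\frac1n\,\mathbb E\sum_t\big(\|g_t\|_{S_t}^2+\|g_t-b\|_{S_t}^2\big)\le\|b\|_{S^{j-1}}^2+6r^2.\tag{11}$$
Let $(u^j,S^j)=(u_t,S_t)$ for a uniformly random $t\le n$. This proves (10).

*Few coordinates are removed.* By Freedman's inequality, the martingale part of every coordinate of $u_t$ stays below $1/16$ in magnitude outside a negligible event. A removed coordinate must then have accumulated drift of magnitude at least $1/16$. By Cauchy–Schwarz, the number of such coordinates is at most
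$$256\beta^2\cdot\frac1n\sum_t\|g_t-b\|_{S_t}^2 .$$
By (10) and (11), its expectation is at most $CLs_j^2/r^2$. The sum over all stages is at most $CLW/z$.

*Output.* Average $Y\phi$ over $CLz^{-2}W^{2-q}$ pulls from $u^{j_0}$, truncated at $s_{j_0}$. Outside a negligible event, every coordinate is within $z/2$ of $\theta+\nabla G_{j_0}(u^{j_0})$. By (10), the expected number of coordinates in $S^{j_0}$ with gradient above $z/2$ in magnitude is at most $CLr^2/z^2=CLW/z$. This gives the guarantee in (9).

Stage $j$ uses $O(Ls_j^{4-q}/r^4)$ pulls. This expression is monotone in $s_j\in[r,2W]$, so it is $O(L(r^{-q}+z^{-2}W^{2-q}))$. Summing over the stages proves (9). ∎

### A.2 Proof of Theorem 3 (Regret Bound)

Let $L=C\log(2dT)$, and let $K$ denote a quantity of the form $d^\gamma L^C\Gamma$.

**Lemma 3.** *Consider an $m$-problem, an integer $n\ge1$, and $\Delta\in[\exp(-L),1]$. There is a procedure that uses at most $K\Delta^{-q}$ pulls, each differing from the base action in at most $2^{16}n$ tasks, such that with probability at least $1-\exp(-L)$ the $n$ largest errors $e_i$ sum to at most $\Delta$.*

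*Proof.* Let $k'=\min\{k,2^{16}n\}$ and $R=\lceil CL\rceil$. There are maps $h_1,\dots,h_R:[k]\to[k']$, with fibers of size at most $CLk/k'$, such that
$$\sum_{\rho\le R}|h_\rho(S)|\ge\tfrac78R|S|\qquad\text{whenever }|S|\le n.\tag{12}$$
If $k'=k$, take identity maps. Otherwise, take independent uniformly random maps. Revealed one at a time, each value on $S$ repeats an earlier value of the same map with probability at most $2^{-16}$. So (12) fails for $S$ with probability at most $2^{R|S|}2^{-16R|S|/8}=2^{-R|S|}$. A union bound over $S$, and a Chernoff bound for the fibers, prove existence.

For each $\rho$, treat every fiber of $h_\rho$ as one task. Each of its non-base arms changes a single original task in the fiber to one of that task's arms. This gives $k'$ tasks with at most $CLd/k'$ arms each.

In the three ranges $q\le3$, $3\le q\le4$ and $q\ge4$, the quantity $\Gamma$ equals respectively
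$$dk,\qquad\min\{dk^{q-2},d^{q-2}k^{4-q}\},\qquad\min\{dk^{q-2},d^{q/2}\}.$$
Each expression is nondecreasing in $k$ and grows at most like $d^q$. So the merged problem has complexity at most $L^C\Gamma$.

Apply Theorem 2 with accuracy $\Delta/128$, independently for each $\rho$. Call a run *successful* if its fiber errors sum to at most $\Delta/4$. Each run succeeds with probability at least $15/16$. With probability at least $1-\exp(-L)$, at most $R/8$ runs fail. Output the median of the $R$ estimates of each arm.

Fix $S$ with $|S|\le n$, and let $S_u=\{i\in S:e_i>u\}$. For each $i\in S_u$, the fiber containing $i$ has error above $u$ in at least $3R/8$ successful runs. By (12) applied to $S_u$, at least $R|S_u|/4$ distinct pairs of a successful run and a fiber have error above $u$. Integrating over $u>0$ gives $\frac R4\sum_{i\in S}e_i\le R\Delta/4$. ∎

We now describe the policy. Fix an optimal action $x^*$. The phases have accuracies $\Delta=1,\frac12,\frac14,\dots$. At the start of a phase, each task has a set of surviving arms, and $x^*$ survives. We also have a surviving base action $\hat x$ and estimated gaps $\psi_i(a)\ge0$ with $\psi_i(\hat x_i)=0$. Writing $\psi(x)=\sum_i\psi_i(x_i)$, we maintain
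$$|\psi(x)-\mathrm{gap}(x)|\le\Delta+\tfrac12\mathrm{gap}(x)\qquad\text{for all surviving }x.\tag{13}$$
This holds initially with $\psi=0$.

*Elimination.* Delete all arms with $\psi_i(a)>\Delta$. Since $\psi(x^*)\le\Delta$, the action $x^*$ survives.

*Exploration.* Let $n_0$ be the least power of two with $n_0\ge k$. For $n=1,2,4,\dots,n_0/2$, let class $n$ contain the non-base arms with $\Delta/(2n)<\psi_i(a)\le\Delta/n$. Let class $n_0$ contain the remaining non-base arms.

Apply Lemma 3 to each class, with its value of $n$, base action $\hat x$, and accuracy $\Delta'=\Delta/(CL)$. Every action played has $\psi(x)\le2^{16}\Delta$, and hence has gap at most $C\Delta$.

*Update.* An action $x$ contains at most $2n\psi(x)/\Delta$ arms of class $n<n_0$, and at most $n_0$ arms of class $n_0$. Each class thus contributes at most $\Delta'(1+2\psi(x)/\Delta)$ to the magnitude of
$$\mathrm{err}(x):=\sum_i(\hat\theta_i-\theta_i)(x_i).$$
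By (13) and the choice of $\Delta'$,
$$|\mathrm{err}(x)|\le\big(\Delta+\mathrm{gap}(x)\big)/20 .$$

Let $\hat x'$ maximize $\hat\theta$ over the surviving actions, and set $\psi_i'(a)=\hat\theta_i(\hat x_i')-\hat\theta_i(a)$. We have $\mathrm{gap}(\hat x')\le|\mathrm{err}(\hat x')|+|\mathrm{err}(x^*)|$, which gives $\mathrm{gap}(\hat x')\le\Delta/9$. Therefore
$$|\psi'(x)-\mathrm{gap}(x)|\le\mathrm{gap}(\hat x')+|\mathrm{err}(\hat x')|+|\mathrm{err}(x)|\le\tfrac12\Delta+\tfrac12\mathrm{gap}(x).$$
This is (13) for the next phase.

*Regret.* After enlarging $K$ by a power of $L$, each phase uses at most $K\Delta^{-q}$ pulls. Once $\Delta\le\Delta_0:=(K/T)^{1/q}$, play the base action for all remaining rounds. By (13), its gap is at most $2\Delta_0$. There are at most $CL^2$ calls to Lemma 3, so all of them succeed with probability at least $1-1/T$. The expected regret is at most
$$C\big(K\Delta_0^{1-q}+T\Delta_0+1\big)\le CK^{1/q}T^{1/p}.$$
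It is also at most $2T$, which completes the proof. ∎
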